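\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.2cm]{geometry}

\newcommand{\p}{{\mathbb P}}
\newcommand{\e}{{\mathbb E}}
\newcommand{\D}{\mathrm d}
\newcommand{\R}{{\mathbb R}}
\newcommand{\ok}{{\overline \kappa}}
\newcommand{\eqd}{\stackrel{\rm d}{=}}
\newcommand{\ep}{\varepsilon}

\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Infinite divisibility of the minimum workload\\ in a stationary L\'evy-driven queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We ask whether the minimum workload of a stationary L\'evy-driven queue is infinitely divisible when it is taken over an interval of non-exponential length. For every L\'evy input drifting to $-\infty$ the answer is yes, provided the length is deterministic, independent of the input, or more generally a stopping time of the input read backwards from the end of the interval. The minimum is then a convolution factor of the stationary workload, and it is compound geometric unless it a.s.\ equals the terminal workload. The minima over intervals of deterministic length have the one-dimensional distributions of a process with independent increments. The rise of the workload from its minimum is infinitely divisible as well if the length is independent of the input and has a log-convex density. Infinite divisibility of the minimum can fail for forward stopping times, and for sets of times other than intervals.
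\end{abstract}

\section{Introduction}
This note concerns the smallest value taken by the workload of a stationary queue during an interval of time. The input is a L\'evy process $X_t$, $t\in\R$, with $X_0=0$, which may have jumps of both signs. {\it Our only standing assumption is that $X_t\to-\infty$ a.s.\ as $t\to\infty$.} The stationary workload process is then
\[Q_t=\sup_{s\le t}(X_t-X_s),\qquad t\in\R.\]
For $t\ge0$ we write $\overline X_t$ and $\underline X_t$ for the supremum and infimum of $X$ over $[0,t]$. The {\it minimum workload} is $\underline Q_t:=\inf_{s\in[0,t]}Q_s=(Q_0+\underline X_t)^+$.

Ivanovs and Mandjes \cite{IM} base their analysis of the minimum on the identity
\begin{equation}\label{eq:split}
Q_t=\underline Q_t+(X_t-\underline X_t).
\end{equation}
If $t$ is replaced by an independent exponential time $e_q$ of rate $q$, the two terms on the right become independent, which gives the transform of $\underline Q_{e_q}$. The resulting law is also that of the supremum of $X$ over the epochs of a Poisson process, see \cite{AI,BM,BKM}. Thus $\underline Q_{e_q}$ is a convolution factor of $Q_0$ and, being the maximum of a random walk, it is compound geometric.

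These arguments rest on the lack of memory of $e_q$. At a fixed time, already for Brownian input, the terms in \eqref{eq:split} are dependent and the second one is not infinitely divisible. Our question is: {\it is $\underline Q_t$ nevertheless infinitely divisible, and is it still a convolution factor of $Q_0$?} We know of no earlier result of this kind, apart from the immediate case in which $Q_0$, given that it is positive, is exponential.

We show that both answers are affirmative for every input, and for a large class of random intervals. In the language of fluctuation theory, the main result says that {\it for every stopping time $T$ of $X$, the variable $\overline X_\infty-\overline X_T$ is infinitely divisible and is a convolution factor of $\overline X_\infty$.} Its proof does not use the Wiener-Hopf factorization. Moreover, the factorizations at different fixed times fit together: there is a non-decreasing process $Z$ with independent increments such that $\underline Q_t\eqd Z_\infty-Z_t$ for each $t\ge 0$.

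Section~\ref{sec:prelim} collects what we need on time reversal and ladder exponents. Section~\ref{sec:min} proves the main result and identifies the minimum workload with a GI/G/1 waiting time. Section~\ref{sec:ind} treats intervals independent of the input and constructs $Z$. Section~\ref{sec:rise} deals with the second term in \eqref{eq:split}. Section~\ref{sec:fail} gives counterexamples and ends with some open questions.

\section{Preliminaries}\label{sec:prelim}
We write $\hat\beta(\theta)$, $\theta\ge0$, for the Laplace transform of a finite measure $\beta$ on $[0,\infty)$. A law is {\it compound geometric} with parameter $p\in(0,1]$ if its transform is $p/(1-\hat\beta(\theta))$ for a measure $\beta$ of mass $1-p$. Such a law is compound Poisson, and so infinitely divisible. Next, if a finite function has the form
\begin{equation}\label{eq:bern}
\kappa(\theta)=1+c\,\theta+\int_{(0,\infty)}(1-e^{-\theta x})\,\nu(\D x)
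\end{equation}
with $c\ge0$ and $\nu$ a measure, then $1/\kappa$ is the transform of a subordinator sampled at $e_1$. This law is infinitely divisible too.

It is convenient to place the interval to the left of $0$ and to read the input backwards. For $s\ge0$ put
\[Y_s:=-X_{(-s)-},\qquad M_s:=\sup_{r\in[0,s]}Y_r,\qquad D_s:=M_s-Y_s,\qquad V_s:=\sup_{r\ge s}(Y_r-Y_s)=Q_{(-s)-}.\]
Then $Y$ is a copy of $(X_s)_{s\ge0}$, and $M_\infty=Q_0$ a.s. Let $(\mathcal F_s)$ be a filtration satisfying the usual conditions, with respect to which $Y$ is a L\'evy process. By the strong Markov property, for every stopping time $\sigma$,
\begin{equation}\label{eq:markov}
\text{on $\{\sigma<\infty\}$ the conditional law of $V_\sigma$ given $\mathcal F_\sigma$ is the law of $Q_0$.}
\end{equation}

A {\it window} is an $(\mathcal F_s)$-stopping time $T$ with values in $[0,\infty]$. Examples are a constant, and the time elapsed since the $n$-th most recent jump of size in a given set bounded away from $0$. The minimum workload over the window is
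\begin{equation}\label{eq:W}
W_T:=\inf\{V_s:0\le s\le T,\ s<\infty\}=M_\infty-M_T.
\end{equation}
To see the equality, note that $0\le V_s\le M_\infty-Y_s$, and that the second inequality is an equality for all $s\le T$ when $M_\infty>M_T$. We call a window {\it independent} if it is independent of $X$ and takes values in $(0,\infty]$. In that case stationarity, together with the absence of fixed jumps, gives $W_T\eqd\underline Q_T$.

The remaining facts are needed in Section~\ref{sec:ind}. Let $\ok$ be the Laplace exponent of the strictly ascending ladder process, see \cite[Ch.~VI]{bertoin} and \cite[Sec.~2]{IM}, scaled so that $\ok(0,0)=1$. Thus
\begin{equation}\label{eq:ladder}
\ok(q,\theta)=1+aq+d\theta+\int_{[0,\infty)^2}(1-e^{-qu-\theta x})\,\Lambda(\D u,\D x),
\end{equation}
where $a,d\ge0$ and $\Lambda$ integrates $1\wedge(u+x)$. Let $\tau:=\inf\{t\ge0:\underline Q_t=0\}$ be the residual busy period. According to \cite[Sec.~3]{IM},
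\begin{equation}\label{eq:IM}
\e e^{-\theta Q_0}=\frac1{\ok(0,\theta)},\qquad
\e e^{-\theta\underline Q_{e_q}}=\frac{\ok(q,\theta)}{\ok(0,\theta)\,\ok(q,0)},\qquad
\e e^{-q\tau}=\frac1{\ok(q,0)}.
\end{equation}
Put $F(t):=\p(\tau\le t)$, which equals $\p(\underline Q_t=0)$ for $t\ge0$ and vanishes for $t<0$. The function $q/\ok(q,0)$ is the Laplace exponent of the descending ladder time, so it has the form $a'q+\int(1-e^{-qu})\Lambda'(\D u)$. Dividing by $q$, we see that $\tau$ has an atom $a'$ at $0$ and the non-increasing density $\Lambda'(t,\infty)$. Hence {\it $F$ is continuous and concave on $[0,\infty)$, and positive on $(0,\infty)$.} We denote its left derivative by $f$, and set $F(\infty)=1$ and $f(\infty)=0$.

\section{Minimum workload over a general window}\label{sec:min}
The transform of $\underline Q_{e_q}$ was found in \cite{DKM} for spectrally one-sided input and in \cite{IM} in general. Related decompositions of the supremum, obtained through Poisson inspection and Lindley recursions, are in \cite{AI,BM,BKM}. In each of these the interval that is split off has exponential length. Here it is an arbitrary window.

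\subsection{Transform and factorization}
Let $M^c$ be the continuous part of $M$. For fixed $\theta\ge0$ consider the increasing process
\[A_s:=\theta M^c_s+\sum_{0<r\le s}\left(1-e^{-\theta\Delta M_r}\right),\]
a functional familiar from the Kella-Whitt martingale \cite{KW}. For a window $T$ define the (non-random) function
\[\kappa_T(\theta):=1+\e A_T.\]
It is of the form \eqref{eq:bern}, with $c=\e M_T^c$ and $\nu$ the mean counting measure of the jumps of $M$ up to time $T$. Its finiteness is part of the next result.

\begin{prop}\label{prop:transform}
For any window $T$ and $\theta\ge0$,
\begin{equation}\label{eq:main}
\e e^{-\theta W_T}=\kappa_T(\theta)\,\e e^{-\theta Q_0}=\frac{\kappa_T(\theta)}{\kappa_\infty(\theta)}.
\end{equation}
Consequently $Q_0\eqd W_T+R_T$, where $R_T$ is independent of $W_T$ and has the infinitely divisible law with transform $1/\kappa_T$.
\end{prop}
\begin{proof}
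The chain rule for Stieltjes integrals gives $e^{\theta M_s}=1+\int_{(0,s]}e^{\theta M_r}\D A_r$. Multiplying by $e^{-\theta M_\infty}$ and using \eqref{eq:W}, we get
\begin{equation}\label{eq:path}
e^{-\theta W_T}=e^{-\theta Q_0}+\int_{(0,\infty)}1_{\{s\le T\}}\,e^{-\theta(M_\infty-M_s)}\,\D A_s.
\end{equation}
The measure $\D A$ is carried by $\{s:Y_s=M_s\}$. Indeed, $Y_s=M_s$ at each jump of $M$; the process $M$ is constant near any $s$ with $Y_s\vee Y_{s-}<M_s$; and $\D M^c$ does not charge the countably many jump times of $Y$. When $Y_s=M_s$ we have $M_\infty-M_s=V_s$.

Now introduce the stopping times $\sigma_y:=\inf\{s:A_s\ge y\}$, $y>0$. By a change of variable, the integral in \eqref{eq:path} equals
\[\int_0^\infty 1_{\{\sigma_y\le T,\ \sigma_y<\infty\}}\,e^{-\theta V_{\sigma_y}}\,\D y.\]
Since $T$ is a stopping time, the indicator is $\mathcal F_{\sigma_y}$-measurable. By \eqref{eq:markov} the expectation of this integral is
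\[\e e^{-\theta Q_0}\int_0^\infty\p(\sigma_y\le T,\ \sigma_y<\infty)\,\D y=\e e^{-\theta Q_0}\;\e A_T.\]
This proves the first equality in \eqref{eq:main}, and shows that $\kappa_T$ is finite. The choice $T=\infty$ gives $\e e^{-\theta Q_0}=1/\kappa_\infty(\theta)$.
\end{proof}

Differentiating at $\theta=0$ shows that $R_T$ has the same mean as the actual rise $M_T=Q_0-W_T$. For $T=e_q$ the two have the same law, but in general they do not. For instance, if $X$ is a Brownian motion with negative drift, then $\kappa_t(\theta)=1+\theta\,\e\overline X_t$. So $R_t$ is exponential, whereas $M_t$ has a Gaussian tail.

\subsection{Compound geometric form}
A factor of an infinitely divisible law need not be infinitely divisible, so a further argument is required. Let $\sigma:=\inf\{s\ge T:Y_s>M_T\}$, with $\sigma=\infty$ if $T=\infty$, and define
\[p_T:=\p(W_T=0)=\p(\sigma=\infty),\qquad \mu_T(\D x):=\p(Y_\sigma-M_T\in\D x,\ \sigma<\infty).\]
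By right-continuity $\mu_T$ is a measure on $[0,\infty)$. Its mass is $1-p_T$.

On $\{\sigma<\infty\}$ we have $W_T=(Y_\sigma-M_T)+V_\sigma$. This is the classical splitting of the excess of a supremum into an overshoot and a fresh supremum, see e.g.\ \cite{willmot}. By \eqref{eq:markov} it yields $\e e^{-\theta W_T}=p_T+\hat\mu_T(\theta)/\kappa_\infty(\theta)$. Comparing with \eqref{eq:main}, we obtain
\begin{equation}\label{eq:key}
\kappa_T(\theta)=p_T\,\kappa_\infty(\theta)+\hat\mu_T(\theta).
\end{equation}

\begin{prop}\label{prop:cg}
For any window $T$ the minimum workload $W_T$ is infinitely divisible. If $p_T>0$, it is compound geometric with parameter $p_T$, and
\begin{equation}\label{eq:PK}
\e e^{-\theta W_T}=\frac{p_T}{1-\hat\mu_T(\theta)\,\e e^{-\theta R_T}}.
\end{equation}
If $p_T=0$, which cannot happen for an independent window, then $W_T=Q_0$ a.s.
\end{prop}
\begin{proof}
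If $p_T>0$, substitute $\kappa_\infty=(\kappa_T-\hat\mu_T)/p_T$ into \eqref{eq:main}. This gives \eqref{eq:PK}, in which $\hat\mu_T(\theta)\,\e e^{-\theta R_T}$ is the transform of a measure of mass $1-p_T$.

If $p_T=0$, then \eqref{eq:key} gives $\kappa_T=\hat\mu_T\le1$. Hence $\e A_T=0$ for $\theta>0$, that is, $M_T=0$ a.s. So $W_T=Q_0$, whose transform $1/\kappa_\infty$ is infinitely divisible. For an independent window, $p_T=\e F(T)>0$.
\end{proof}

In particular, every mixture of the laws of $\underline Q_t$, $t>0$, is compound geometric.

\begin{remark}
Take $X$ compound Poisson, with jumps distributed as a service time minus an interarrival time, and let $T$ be the $n$-th epoch of the Poisson process driving $Y$, $n\ge1$. It follows that in any stable GI/G/1 queue the smallest of $n+1$ consecutive stationary waiting times is compound geometric.
\end{remark}

\begin{remark}
The proofs use only that $M_\infty<\infty$ and that $Y$ starts afresh at stopping times at which $Y=M$. Propositions~\ref{prop:transform} and~\ref{prop:cg} therefore hold, with $M_\infty$ in place of $Q_0$ and $M_\infty-M_T$ in place of $W_T$, for an arbitrary L\'evy process $Y$ sent to $-\infty$ at an independent exponential time. This is the setting of \cite{BM,BKM}.
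\end{remark}

\subsection{An associated GI/G/1 queue}
For a finite window, $W_T=(V_T-D_T)^+$. The complementary quantity $U_T:=(V_T-D_T)^-$ is the {\it unused capacity} of \cite{IM}. If $T$ is also independent, then $D_T\eqd-\underline X_T$, which is not a.s.\ zero. With Proposition~\ref{prop:transform} in hand, the Lindley argument used for exponential intervals in \cite[Sec.~3]{BKM} applies to general windows.

\begin{prop}\label{prop:lindley}
Let $T$ be a finite window with $\p(D_T>0)>0$. The GI/G/1 queue with service times distributed as $R_T$ and interarrival times distributed as $D_T$ is stable. In stationarity, the waiting time of a customer and the idle time immediately preceding that customer's arrival are jointly distributed as $(W_T,U_T)$.
\end{prop}
\begin{proof}
Let $W,R,D$ be independent copies of $W_T,R_T,D_T$, and put $\xi:=R-D$. By \eqref{eq:markov} and Proposition~\ref{prop:transform}, $V_T-D_T\eqd W+\xi$, so that
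\[(W_T,U_T)\eqd\left((W+\xi)^+,(W+\xi)^-\right).\]
Let $(S_n)$ be a random walk with steps distributed as $\xi$, independent of $W$. Iteration gives $W\eqd\max(S_0,\dots,S_{n-1},S_n+W)$, and hence $\sup_nS_n<\infty$ a.s.

If $\xi=0$ a.s., then $R$ and $D$ equal the same constant $c>0$. This is impossible, because $\kappa_T(\theta)=e^{c\theta}$ is not of the form \eqref{eq:bern}. Therefore $S_n\to-\infty$, and letting $n\to\infty$ gives $W\eqd\sup_nS_n$, the stationary waiting time.
\end{proof}

\section{More refined results for independent windows}\label{sec:ind}
Throughout this section windows are independent, so that $W_T\eqd\underline Q_T$.

\subsection{Expressions in terms of the ladder process}
The function $\kappa_T$ is obtained from $\ok(0,\cdot)$ by thinning the ladder steps: a step of duration $u$ is kept with probability $\e F(T-u)$.

\begin{prop}\label{prop:explicit}
For any independent window $T$,
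\begin{align}
\kappa_T(\theta)&=1+d\theta\,\e F(T)+\int(1-e^{-\theta x})\,\e F(T-u)\,\Lambda(\D u,\D x),\label{eq:kT}\\
\mu_T(\D x)&=a\,\e f(T)\,\delta_0(\D x)+\int_{u\in[0,\infty)}\e\big(F(T)-F(T-u)\big)\,\Lambda(\D u,\D x).\label{eq:muT}
\end{align}
\end{prop}
\begin{proof}
Both identities are linear in the law of $T$ and are clear for $T=\infty$, so let $T=t\in(0,\infty)$. By \eqref{eq:main}, \eqref{eq:IM} and \eqref{eq:ladder},
\[\int_0^\infty qe^{-qt}\kappa_t(\theta)\,\D t=\frac{\ok(q,\theta)}{\ok(q,0)}
=1+\frac{d\theta}{\ok(q,0)}+\int(1-e^{-\theta x})\frac{e^{-qu}}{\ok(q,0)}\,\Lambda(\D u,\D x).\]
Moreover $e^{-qu}/\ok(q,0)=\int_0^\infty qe^{-qt}F(t-u)\,\D t$. The two sides of \eqref{eq:kT} thus have the same Laplace transform in $t$. Both are bounded and right-continuous, so they agree.

We next show that for all $t>0$
\begin{equation}\label{eq:renewal}
1=F(t)+af(t)+\int\big(F(t)-F(t-u)\big)\,\Lambda(\D u,\D x).
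\end{equation}
Since $F(0)=\lim_{q\to\infty}1/\ok(q,0)$, we have $aF(0)=0$. Integrating the right side against $qe^{-qt}\D t$ therefore gives $\ok(q,0)/\ok(q,0)=1$, and so \eqref{eq:renewal} holds for a.e.\ $t$. By concavity the integrand is at most $1\wedge(u/t)$, so dominated convergence applies. If $a=0$, all terms are right-continuous in $t$. If $a>0$, then $F$ is continuous on $\R$ and all terms are left-continuous. This proves \eqref{eq:renewal}.

Finally, \eqref{eq:key} and \eqref{eq:kT} give
\[\hat\mu_t(\theta)=1-F(t)-\int(1-e^{-\theta x})\big(F(t)-F(t-u)\big)\,\Lambda(\D u,\D x),\]
and inserting \eqref{eq:renewal} yields \eqref{eq:muT}.
\end{proof}

\begin{remark}
For $x\ge0$ let $O_x:=\int_0^\infty1_{\{X_s>x\}}\D s$. When $T=e_q$, the Wiener-Hopf factorization shows that the step $\xi$ in the proof of Proposition~\ref{prop:lindley} is distributed as $X_{e_q}$. So $\p(\underline Q_{e_q}\le x)$ is the probability that $X\le x$ at all epochs of an independent Poisson process of rate $q$, which is $\e e^{-qO_x}=\p(O_x\le e_q)$. Laplace inversion and mixing give
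\[\p(O_x>T)=\p(\underline Q_T>x)\]
for every independent window. This is an infinite-horizon form of the quantile identity of Dassios \cite{dassios}. The left side is the probability of {\it cumulative Parisian ruin} \cite{GR} for the surplus process $x-X$ with grace period $T$. Hence \eqref{eq:PK}, with \eqref{eq:kT} and \eqref{eq:muT}, is a Pollaczek-Khinchine formula for this probability. It allows two-sided jumps and any independent grace period, in particular a deterministic one.
\end{remark}

\subsection{Comparing two windows}
Proposition~\ref{prop:transform} compares a window with the window of length zero. We now compare two non-trivial windows. Recall that $S$ is smaller than $T$ in the {\it hazard rate order} if
\begin{equation}\label{eq:hr}
\p(S>t)\,\p(T>s)\le\p(S>s)\,\p(T>t),\qquad 0\le s\le t<\infty.
\end{equation}
This holds for constants $S\le T$, and for $S=e_{q'}$ and $T=e_q$ with $q'\ge q$. In the exponential case the second identity below is the decomposition of \cite[Thm.~2]{BM}, where $C$ is identified as a maximum over Poisson epochs.

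\begin{prop}\label{prop:order}
Let $S$ and $T$ be independent windows satisfying \eqref{eq:hr}. There is a compound geometric variable $C$ with parameter $p_S/p_T$ such that
\[\underline Q_S\eqd\underline Q_T+C\qquad\text{and}\qquad R_T\eqd R_S+C,\]
with independent terms on each right side.
\end{prop}
\begin{proof}
We first show that $\mu_S/p_S\ge\mu_T/p_T$ as measures. By \eqref{eq:muT},
\[\frac{\mu_t(\D x)}{F(t)}=a\,\frac{f(t)}{F(t)}\,\delta_0(\D x)+\int_{u\in[0,\infty)}\frac{F(t)-F(t-u)}{F(t)}\,\Lambda(\D u,\D x).\]
This family of measures is non-increasing in $t\in(0,\infty]$. Indeed, $f/F$ is non-increasing by concavity. The integrand equals $1$ for $t<u$. For $t\ge u$ it is at most $1$, with a non-increasing numerator and a non-decreasing denominator.

The measure $\mu_T/p_T$ is the mixture of this family over a variable $T^*$ with law $F(t)\p(T\in\D t)/p_T$, and likewise for $S$. It therefore suffices that $S^*$ be stochastically smaller than $T^*$. This is a standard property of the hazard rate order, which we verify for completeness. Fix $r>0$ with $\p(S>r)>0$; then $\p(T>r)>0$ by \eqref{eq:hr}. Put $h_T(y):=\p(T\ge y)/\p(T>r)$. By \eqref{eq:hr}, $h_T\le h_S$ on $[0,r]$ and $h_T\ge h_S$ on $(r,\infty)$. By Fubini's theorem, $\p(T^*>r)$ and $\p(T^*\le r)$ are proportional to
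\[F(r)+\int_{(r,\infty)}h_T(y)\,F(\D y)\qquad\text{and}\qquad\int_{[0,r]}(h_T(y)-1)\,F(\D y).\]
Replacing $T$ by $S$ can only decrease the first expression and increase the second. Hence $\p(S^*>r)\le\p(T^*>r)$.

Thus $\nu:=\mu_S/p_S-\mu_T/p_T$ is a non-negative measure, of mass $1/p_S-1/p_T$. By \eqref{eq:key}, $\hat\nu=\kappa_S/p_S-\kappa_T/p_T$, which can be rearranged as
\[\frac{\kappa_S(\theta)}{\kappa_T(\theta)}=\frac{p_S/p_T}{1-p_S\,\hat\nu(\theta)\,\e e^{-\theta R_S}}.\]
The right side is the transform of a compound geometric variable $C$. Both identities now follow from Proposition~\ref{prop:transform}.
\end{proof}

\begin{prop}\label{prop:additive}
There is a non-decreasing c\`adl\`ag process $(Z_t)_{t\ge0}$ with independent increments, $Z_0=0$ and $Z_\infty<\infty$, unique in law, such that
\[\underline Q_t\eqd Z_\infty-Z_t\qquad\text{for each }t\ge0.\]
It moves by jumps only, and its jump times form a Poisson process on $(0,\infty)$ with intensity $f(t)/F(t)$.
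\end{prop}
\begin{proof}
By \eqref{eq:main} the transform of $Z_t-Z_s$ has to be $\kappa_s/\kappa_t$, which gives uniqueness. For $0<s\le t$ this ratio is the transform of a law on $[0,\infty)$ by Proposition~\ref{prop:order}. For $s=0$ the same follows from Proposition~\ref{prop:transform}, since $\kappa_0=1$. These laws are consistent under convolution. They are weakly continuous in $(s,t)$, because $\underline Q$ has no fixed discontinuities. By \cite[Thms.~9.7 and~11.5]{sato} they are the increment laws of a c\`adl\`ag additive process $Z$. It is non-decreasing, and $Z_\infty-Z_t$ has transform $\kappa_t/\kappa_\infty$, as required.

For $0<s\le t$ the increment $Z_t-Z_s$ is compound Poisson, and
\[\p(Z_t=Z_s)=\p(Z_\infty=Z_s)/\p(Z_\infty=Z_t)=F(s)/F(t).\]
By the L\'evy-It\^o decomposition, $Z$ has no drift and its jump times form a Poisson process with mean $\log F(t)-\log F(s)$ on $(s,t]$.
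\end{proof}

Proposition~\ref{prop:additive} concerns one-dimensional distributions only. One consequence is that, if $\e Q_0^n<\infty$, the $n$-th cumulant of $\underline Q_t$ is non-negative and non-increasing in $t$.

\section{The rise from the minimum}\label{sec:rise}
For a finite independent window, the second term in \eqref{eq:split} satisfies $Q_T-\underline Q_T\eqd\overline X_T$. It is classical that this law is infinitely divisible when $T$ is exponential. For constant $T$ and Brownian input it is not, because a non-degenerate infinitely divisible law on $[0,\infty)$ cannot have a Gaussian tail \cite[Thm.~26.1]{sato}. So here a condition on $T$ is needed.

If $X$ has completely monotone jumps, then $\overline X_{e_q}$ has a completely monotone tail \cite{kwasnicki}, and the Goldie-Steutel theorem \cite{SvH} shows that mixing over $q$ preserves infinite divisibility. The next result needs no condition on $X$, not even the drift to $-\infty$, and allows more general $T$. Its proof adapts Kaluza's induction for log-convex sequences \cite{kaluza} to sequences of ladder steps.

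\begin{prop}\label{prop:rise}
If $T$ is independent of $X$ and has a positive log-convex density on $(0,\infty)$, then $\overline X_T$ is infinitely divisible. In particular, every mixture over $q\in(0,\infty)$ of the laws of $\overline X_{e_q}$ is infinitely divisible.
\end{prop}
\begin{proof}
Fix $\delta>0$, and put $S_n:=X_{n\delta}$ and $N:=\lfloor T/\delta\rfloor$. As $\delta=2^{-k}\downarrow0$ we have $\max_{n\le N}S_n\to\overline X_T$ a.s. It thus suffices to show that the law $\lambda$ of $\max_{n\le N}S_n$ is compound geometric.

Let $\eta:=\inf\{n:S_n>0\}$ and $\chi_m(\D x):=\p(\eta=m,S_m\in\D x)$. Decomposing at the ladder epochs up to time $N$,
\[\lambda=g(0)\delta_0+\sum_{n\ge1}\ \sum_{m_1,\dots,m_n\ge1}g(s_n)\,\chi_{m_1}*\dots*\chi_{m_n},\qquad
g(s):=\sum_{m\ge0}\p(N=s+m)\,\p(\eta>m),\]
where $s_j:=m_1+\dots+m_j$. By the Cauchy-Schwarz inequality the positive sequence $\p(N=n)$ is log-convex, and hence so is $g$.

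Define numbers $b(m_1,\dots,m_n)$ recursively by
\begin{equation}\label{eq:b}
g(s_n)=\sum_{j=1}^nb(m_1,\dots,m_j)\,g(s_n-s_j),\qquad n\ge1.
\end{equation}
We claim that they are non-negative. Clearly $b(m_1)=g(m_1)/g(0)>0$. For $n\ge2$ put $\rho(s):=g(s+m_n)/g(s)$, which is non-decreasing in $s$. Writing $g(s_n)=\rho(s_{n-1})g(s_{n-1})$ and using \eqref{eq:b} for $n-1$ and $n$, we find
\[g(0)\,b(m_1,\dots,m_n)=\sum_{j=1}^{n-1}b(m_1,\dots,m_j)\,g(s_{n-1}-s_j)\,\big(\rho(s_{n-1})-\rho(s_{n-1}-s_j)\big).\]
The claim follows by induction.

Let $\beta$ be the sum of the measures $b(m_1,\dots,m_n)\,\chi_{m_1}*\dots*\chi_{m_n}$ over all $n\ge1$ and $m_1,\dots,m_n\ge1$. By \eqref{eq:b}, $\lambda=g(0)\delta_0+\beta*\lambda$. So $\beta$ has mass $1-g(0)$, and $\hat\lambda=g(0)/(1-\hat\beta)$.

The last assertion holds because mixtures of exponential densities are log-convex.
\end{proof}

For these windows both terms in \eqref{eq:split} are therefore infinitely divisible, although they need not be independent.

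\section{Limits of the results}\label{sec:fail}
The end of an interval may be chosen by looking backwards through the input, but in general not by looking forwards. Also, the hazard rate order cannot be weakened to the stochastic order, and the interval cannot be replaced by an arbitrary set of times.

\begin{prop}\label{prop:fail}
Each of the following occurs for some compound Poisson input drifting to $-\infty$.
\begin{itemize}
\item[(i)] For $T$ the time of the first downward jump of $X$ after $0$, the minimum $\underline Q_T$ is neither infinitely divisible nor a convolution factor of $Q_0$.
\item[(ii)] There are independent windows $S\le T$ such that $\underline Q_T$ is not a convolution factor of $\underline Q_S$.
\item[(iii)] For some $t>0$, the variable $\min(Q_0,Q_t,Q_{2t})$ is not infinitely divisible.
\end{itemize}
\end{prop}
\begin{proof}
We use two tests for laws $(m_n)$ and $(m_n')$ on $\{0,1,\dots\}$ with $m_0>0$. First, if $(m_n)$ is infinitely divisible, then it is compound Poisson, so the non-constant coefficients of $\log\sum m_nz^n$ are non-negative. Second, if $(m_n)$ is a convolution factor of $(m'_n)$, then the other factor is carried by $[0,\infty)$ and has mass at least $m_0'$ at $0$, so that
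\begin{equation}\label{eq:test}
m'_1\ge m_1m'_0.
\end{equation}

(i) Let $X$ jump by $+3$ at rate $\ep$ and by $-17$ at rate $1-\ep$, and let $\ep\downarrow0$. Put $\pi_n:=\p(Q_0=n)$, so that $\pi_0\to1$. For $n\ge1$, the ratio $\pi_n/\pi_0$ is the total probability of the finite jump sequences whose sum is $n$ and exceeds all earlier partial sums. Such a sequence has a number of downward jumps congruent to $n$ modulo $3$, and there are at most $4^k$ such sequences with $k$ upward jumps. Hence those with the fewest jumps dominate. For $n=3j+1$ they have $j+6$ upward jumps and a single downward jump, which is followed by at least six of the upward ones. We obtain
\[\pi_{3j}\sim\ep^j,\qquad\pi_{3j+1}\sim(j+1)\,\ep^{j+6},\qquad\pi_{3j+2}=O(\ep^{j+12}).\]
Put $m_n:=\p(\underline Q_T=n)$. Conditioning on the number of upward jumps before $T$ gives
\[m_n=(1-\ep)\sum_{k=0}^5\ep^k\,\pi_{n+17-3k}+\ep^6\pi_n,\qquad n\ge1.\]
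Therefore $m_0\to1$ and
\[m_1\sim6\ep^6,\qquad m_2\sim27\ep^{12},\qquad m_3\sim\ep^7,\qquad m_4\sim6\ep^7,\qquad m_5\sim33\ep^{13}.\]
The coefficient of $z^5$ in $\log\sum m_nz^n$ is
\[\frac{m_5}{m_0}-\frac{m_1m_4+m_2m_3}{m_0^2}+O(\ep^{18})\sim-3\ep^{13},\]
which is negative for small $\ep$. Moreover \eqref{eq:test} fails for $m'=\pi$, because $\pi_1\sim\ep^6$.

(ii) Keep the same input, with a fixed small $\ep$, and put $\gamma(t):=\p(\underline Q_t=1)$. The balance equation at state $1$ reads $\pi_1=(1-\ep)\pi_{18}$. Hence $\gamma'(0)=(1-\ep)(\pi_{18}-\pi_1)=\ep\pi_1>0$, and there are $0<s<t$ with $\gamma(s)<\gamma(t)$. Let $(S,T)$ equal $(s,t)$ with probability $\delta$, and $(\infty,\infty)$ otherwise. Then \eqref{eq:test} would imply $\gamma(s)\ge(1-\delta)\gamma(t)$, which is false for small $\delta$.

(iii) Let $X$ jump by $+2$, $+3$ and $-n$ at rates $\ep/4$, $(1-\ep)/4$ and $3/4$, where $n\ge2$. The workload is an ergodic Markov chain, so as $t\to\infty$ the vector $(Q_0,Q_t,Q_{2t})$ converges in law to three independent copies of $Q_0$. As $n\to\infty$, $Q_0$ converges in law to the sum $H$ of the upward jumps preceding the first downward one. Weak limits preserve infinite divisibility, so it suffices to show that the law $(m_j)$ of the minimum of three independent copies of $H$ is not infinitely divisible for some $\ep$. We have
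\[\p(H\ge2)=\tfrac14,\quad\p(H=2\,|\,H\ge2)=\tfrac34\ep,\quad\p(H\ge4)=\tfrac1{16},\quad\p(H=4\,|\,H\ge4)=\tfrac34\ep^2.\]
Thus $m_0=63/64$ and $m_1=0$, while $m_2\sim4^{-3}\cdot\frac94\ep$ and $m_4\sim4^{-6}\cdot\frac94\ep^2$ as $\ep\downarrow0$. The coefficient of $z^4$ in $\log\sum m_jz^j$ is $(2m_0m_4-m_2^2)/(2m_0^2)$. It is negative for small $\ep$, since $2m_0m_4/m_2^2\to7/8$.
\end{proof}

Several questions remain. We do not know whether $\min(Q_0,Q_t)$ is always infinitely divisible. Nor do we know exactly which pairs of independent windows give the factorization of Proposition~\ref{prop:order} for all inputs, or which laws of $T$ give the conclusion of Proposition~\ref{prop:rise} for all L\'evy processes.

\end{document}
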